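\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}

\title{Limit theorems for the maximal error of the sample autocovariance of a continuous-time moving average process with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the largest error among the sample autocovariances at lags $0,\ldots,N$, each computed from $N$ products. The process is a moving average of a centred L\'evy process with finite variance, with a bounded causal kernel that decays like $t^{d-1}$, $0<d<\frac12$. Suppose first that the L\'evy process has a moment of order greater than $\min(4,1/d)$. For $d<\frac14$ the limit is Gumbel. If the asymptotics of the kernel hold with a power rate, then for $d>\frac14$ the limit is the supremum of a Rosenblatt-type field, and for $d=\frac14$ the errors form a non-Gaussian log-correlated field. In this critical case each one-sided maximum, rescaled and centred by $2\log N-\frac32\log\log N$, converges to a randomly shifted Gumbel law that does not depend on the L\'evy process. If instead the L\'evy measure is regularly varying with index $\alpha\in(2,\min(4,1/d))$, the limit is the larger of the supremum of a stable sequence and a term produced by pairs of large jumps.
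\end{abstract}

\section{Introduction}
Consider a two-sided L\'evy process $L$ with $\E[L_1]=0$, $\Var(L_1)=\sigma^2\in(0,\infty)$ and L\'evy measure $\nu$, and the moving average
\[X_t:=\int_{-\infty}^\infty f(t-s)\,dL_s,\qquad t\in\R.\]
Throughout, $f$ is measurable and bounded, vanishes on $(-\infty,0]$, and satisfies $f(t)\sim C_dt^{d-1}$ as $t\to\infty$, where $d\in(0,\frac12)$ and $C_d>0$. Some results need a rate:
\begin{equation}\label{rate}
f(t)=C_dt^{d-1}(1+O(t^{-\eta}))\quad\mbox{for some }\eta>0.
\end{equation}
FICARMA processes with $b(0)/a(0)>0$ and fractional L\'evy noise satisfy (\ref{rate}), see Remark \ref{examples}. Put
\[\gamma(h):=\Cov(X_0,X_h),\qquad \hat\gamma_N(h):=\frac1N\sum_{t=1}^NX_tX_{t+h},\qquad \Delta_N(h):=\hat\gamma_N(h)-\gamma(h).\]

At finitely many fixed lags the behaviour of $\Delta_N$ is well understood. Hosking \cite{Hosking} and Horv\'ath and Kokoszka \cite{HK} treated discrete time. In continuous time, Cohen and Lindner \cite{CL} obtained normal limits. Spangenberg \cite{Sp} obtained Rosenblatt and stable limits, separated by the line $d=1/\alpha$ when $L$ is symmetric, has no Gaussian part and has tail index $\alpha\in(2,4)$. He considered the point $d=\frac14$ only for Brownian motion.

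A correlogram, however, is read at many lags at once, and a simultaneous band requires the law of the maximal error. Under short memory, Gumbel limits were proved by Jirak \cite{Jirak} for logarithmically many lags and by Xiao and Wu \cite{XW} for $O(N^a)$ lags, $a<1$. Under long memory, Wu, Huang and Zheng \cite{WHZ} studied individual growing lags. We know of no published limit theorem for the maximum under long memory.

We find the limit of the maximal error over $0\le h\le N$ in four regimes. In the table, $p$ is the order of a finite moment of $L_1$, and $a_N=N^{1/\alpha+o(1)}$.
\begin{center}\small
\begin{tabular}{llll}
assumptions & size & limit & Theorem\\ \hline
$d<\frac14$, $p>4$ & $\sqrt{\log N/N}$ & Gumbel & \ref{light}(a)\\
$d=\frac14$, $p>4$, (\ref{rate}) & $\log N/\sqrt N$ & shifted Gumbel (one-sided) & \ref{critical}\\
$d>\frac14$, $p>\frac1d$, (\ref{rate}) & $N^{2d-1}$ & supremum of a Rosenblatt field & \ref{light}(b)\\
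tail index $2<\alpha<\min(4,\frac1d)$ & $a_N^2/N$ & stable terms and pairs of jumps & \ref{heavy}
\end{tabular}
\end{center}
The last line shows that the threshold $\min(4,1/d)$ cannot be lowered.

The main result is the second line. At a fixed lag, $d=\frac14$ only changes the norming by a factor $\sqrt{\log N}$. Across lags, the covariance of $\sqrt N\Delta_N(h)$ and $\sqrt N\Delta_N(h')$ behaves like a multiple of $\log(N/|h-h'|)$. The maximum then has the logarithmic correction $\frac32\log\log N$ known from branching random walk. Convergence in law is known for a general class of Gaussian log-correlated fields by Ding, Roy and Zeitouni \cite{DRZ}, and for particular non-Gaussian ones such as those in \cite{BH,PZ}. Our field is quadratic in the noise, so it is not Gaussian even when $L$ is. We keep finitely many of its modes and replace the rest by a Gaussian field. This is possible because its kernels are compact in the Schatten $4$-norm, although their Hilbert--Schmidt norms diverge. A comparison at two temperatures shows that the replacement costs $o(1)$ in the maximum.

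Several tools are borrowed. Smoothing a maximum for interpolation follows \cite{Ch,CCK}, and its combination with Malliavin calculus follows \cite{NPV,Koike}. The exchange of the noise is a version of the Lindeberg method for multilinear forms \cite{MOO}. The Gumbel form of the limit comes from the invariance argument of Biskup and Louidor \cite{BL}, which rests on Liggett \cite{Liggett}.

Section 2 treats light tails with $d\neq\frac14$, Section 3 the critical case and Section 4 regularly varying tails. Section 5 contains examples, the sample autocorrelation and the cases left open.

We write $\vartheta:=\max(d,\frac14)$, $f_t:=f(t-\cdot)$ and $w(x):=(1+|x|)^{2d-1}$. The constants $C,c>0$ may change from line to line. The exponent $q$ is fixed and sufficiently large, and always $q(1-2d)>2$. Lags range over $\{0,\ldots,N\}$ unless stated otherwise. We identify kernels with integral operators and write $\|\cdot\|_{(r)}$ for the Schatten $r$-norm, so that $\|\cdot\|_{(2)}$ is the $L^2$-norm of the kernel. For a symmetric kernel $k$ and a centred L\'evy process $M$ we put $I_2^M(k):=2\iint_{u<s}k(s,u)\,dM_u\,dM_s$; other kernels are first symmetrised. For a standard Brownian motion $W$ we write $I_2:=I_2^W$. We often use hypercontractivity: $\|I_2(k)\|_{L^q(\PP)}\le C_q\|k\|_2$, see \cite{NP}. In all proofs we rescale so that $\sigma=1$.

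\section{Theorem for light tails}
For $d>\frac14$ define
\[\mathcal R_d(u):=I_2\Big((x,y)\mapsto\int_0^1(v-x)_+^{d-1}(v+u-y)_+^{d-1}\,dv\Big),\qquad u\in[0,1].\]
We shall see that $\mathcal R_d$ has a continuous version. The variable $\mathcal R_d(0)$ is the Rosenblatt variable of \cite{HK,Sp}.

\begin{theorem}\label{light}
Assume that $\E[|L_1|^p]<\infty$ for some $p>\min(4,1/d)$.

(a) Let $d<\frac14$, $v^2:=\sum_{k\in\Z}\gamma(k)^2$, and $H=H_N\to\infty$ with $H\le N$. Then for all $x\in\R$,
\[\PP\Big[\frac{\sqrt{2N\log H}}{v}\max_{0\le h\le H}|\Delta_N(h)|-2\log H+\tfrac12\log(\pi\log H)\le x\Big]\to\exp(-e^{-x}).\]

(b) Let $d>\frac14$ and assume (\ref{rate}). Then
\[N^{1-2d}\max_{0\le h\le N}|\Delta_N(h)|\tod\sigma^2C_d^2\max_{0\le u\le1}|\mathcal R_d(u)|.\]
\end{theorem}

We prepare the proof with five lemmas, which also serve the later sections. For a norming constant $n>0$, let $K_h$ be the symmetrisation of $n^{-1}\sum_{t=1}^Nf_t\otimes f_{t+h}$, and put $k_h(s):=K_h(s,s)$. Let
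\[\Gamma_N:=\sum_{|k|<N}w(k)^2\le CN^{4\vartheta-1}\log N.\]
For $d<\frac14$ the sequence $\Gamma_N$ is bounded.

\begin{lemma}\label{kernels}
Uniformly in $h$,
\begin{gather*}
\|K_h\|_2^2\le CN\Gamma_N/n^2,\qquad \sup_s\|K_h(s,\cdot)\|_2^2\le C\Gamma_N/n^2,\qquad \|K_h\|_q^q\le CN/n^q,\\
|K_h(s,u)|\le C\big(w(u-s-h)+w(u-s+h)\big)/n,\\
\|k_h\|_\infty\le Cw(h)/n,\qquad \|k_h\|_1\le CNw(h)/n.
\end{gather*}
\end{lemma}
\begin{proof}
Since $|f(t)|\le C(1+t)^{d-1}$ for $t>0$, we have
\begin{equation}\label{conv}
\int|f(s)f(s+y)|\,ds+\sup_x\sum_{t\in\Z}|f(t+x)f(t+x+y)|\le Cw(y).
\end{equation}
Put $A(s,u):=\sum_{t=1}^Nf_t(s)f_{t+h}(u)$. Then (\ref{conv}) gives $|A(s,u)|\le Cw(u-s-h)$ and the bounds for $k_h$. Moreover $\|A\|_2^2=\sum_{t,t'}\gamma(t-t')^2\le CN\Gamma_N$ and
\[\|A(s,\cdot)\|_2^2=\sum_{t,t'}f_t(s)f_{t'}(s)\gamma(t-t')\le C\Gamma_N,\]
and the same bound holds for $A(\cdot,u)$.

It remains to bound $\|A\|_q^q$. The region $|s|\le N$ contributes at most $CN\|w\|_q^q$, and $A=0$ for $s>N$. For $s<-N$ we have $|A(s,u)|\le C|s|^{d-1}\sum_t|f_{t+h}(u)|$. The last sum is at most $CN^d$ and has squared $L^2$-norm at most $CN^{1+2d}$. So this region contributes at most $CN^{2-q(1-2d)}\le C$.
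\end{proof}

We use the following standard inequality, see \cite{MR} for the jump part. If $M$ is a centred L\'evy process with L\'evy measure $\nu_M$ and $V$ is predictable with values in a Hilbert space, then for $q\ge2$
\begin{equation}\label{kunita}
\E\Big\|\int V\,dM\Big\|^q\le C_q\,\E\Big[\Big(\Var(M_1)\int\|V_s\|^2ds\Big)^{q/2}+\int|x|^q\nu_M(dx)\int\|V_s\|^qds\Big].
\end{equation}

Given $R\geq1$, let $L^R$ be the centred process obtained by removing the compensated jumps of modulus greater than $R$ from $L$. Let $X^R$ be the moving average driven by $L^R$, and put
\[\mu_R:=\int_{|x|>R}|x|\,\nu(dx),\qquad s_R^2:=\int_{|x|>R}x^2\,\nu(dx),\qquad \nu_q:=\int_{|x|\le R}|x|^q\,\nu(dx).\]
Let $(s_i,x_i)$ be the times and sizes of the jumps with $|x_i|>R$ and $s_i\in[-N,2N]$, and put $X'_t:=\sum_ix_if_t(s_i)$. Define
\begin{align*}
I_h&:=I_2^{L^R}(K_h),& \mathcal C_h&:=2\sum_ix_i\int K_h(s_i,u)\,dL^R_u,\\
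J_h&:=\iint_{|x|\le R}k_h(s)x^2\,\tilde\mu(ds,dx),& \mathcal D_h&:=\frac1n\Big(\sum_{t=1}^NX'_tX'_{t+h}-Ns_R^2\gamma(h)\Big),
\end{align*}
where $\tilde\mu$ is the compensated jump measure of $L$.

\begin{lemma}\label{decomp}
If $e_N:=N^{1+d}\mu_R+N^{1/2+d}s_R=O(N)$, then
\[\max_h\Big|\frac Nn\Delta_N(h)-I_h-J_h-\mathcal C_h-\mathcal D_h\Big|=O_\PP(e_N/n).\]
Moreover, for all $h_0\ge0$,
\begin{equation}\label{diag}
\E\max_{h\ge h_0}|J_h|\le C(1+h_0)^{d-1/2}\,\frac{(N\nu_4)^{1/2}+R^2}{n}.
\end{equation}
\end{lemma}
\begin{proof}
Write $X=X^R+X'+X''$. The remainder $X''$ consists of the compensator of the large jumps on $[-N,2N]$ and of the compensated large jumps before time $-N$. Hence
\[\E\sum_{t=1}^{2N}(X''_t)^2\le C(N^{1+2d}\mu_R^2+N^{2d}s_R^2)\le Ce_N^2/N.\]
Since $\sum_{t=1}^{2N}X_t^2=O_\PP(N)$, the Cauchy--Schwarz inequality shows that deleting $X''$ changes all the sums $\sum_tX_tX_{t+h}$ simultaneously by $O_\PP(e_N)$. It\^o's product formula gives
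\[\sum_{t=1}^NX^R_tX^R_{t+h}=N(1-s_R^2)\gamma(h)+n(I_h+J_h).\]
The mixed products of $X^R$ and $X'$ add up to $n\mathcal C_h$. This proves the first claim.

By (\ref{kunita}), Lemma \ref{kernels} and $\nu_{2q}\le R^{2q-4}\nu_4$, we have $\|J_h\|_{L^q(\PP)}\le Cw(h)((N\nu_4)^{1/2}+R^2)/n$. Summing $q$-th powers over $h\ge h_0$ gives (\ref{diag}).
\end{proof}

We now exchange $L$ for Brownian motion. Put $Q_h:=I_2(K_h)$. For a vector $y$ with $m$ coordinates and $\beta\ge1$ let
\[F_\beta(y):=\beta^{-1}\log\sum_je^{\beta y_j},\qquad\mbox{so that}\qquad 0\le F_\beta(y)-\max y\le\beta^{-1}\log m.\]

\begin{lemma}\label{invariance}
Let $d\in(0,\frac12)$, $\E[|L_1|^p]<\infty$ for some $p>1/\vartheta$, and $n=N^{2\vartheta}$. For a suitable $R=R_N$ the following hold.

(i) We have $\max_h|\frac Nn\Delta_N(h)-I_h-J_h|=O_\PP(N^{-c})$ and $\E\max_{h\ge h_0}|J_h|\le C(1+h_0)^{d-1/2}$. For $d>\frac14$ we even have $\E\max_h|J_h|\le CN^{-c}$.

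(ii) For every nonempty $\mathcal A\subset\{-1,1\}\times\{0,\ldots,N\}$, the L\'evy distance between the laws of $\max_{(e,h)\in\mathcal A}eI_h$ and $\max_{(e,h)\in\mathcal A}eQ_h$ is at most $CN^{-c}$.
\end{lemma}
\begin{proof}
Take $R=N^\kappa$, with $\kappa<\vartheta$ so close to $\vartheta$ that $\kappa p>1$, $\kappa(p-1)>1-\vartheta$ and $\kappa(p-2)>1-2\vartheta$.

(i) We have $\mu_R\le CN^{\vartheta-1-c}$ and $s_R^2\le CN^{2\vartheta-1-c}$. Hence $e_N+Ns_R^2\le CnN^{-c}$. There is no jump $(s_i,x_i)$ with probability $1-O(N^{1-\kappa p})$. Finally $\nu_4\le CR^{(4-p)_+}$, so the fraction in (\ref{diag}) is $O(1)$ for $d\le\frac14$ and $O(N^{-c})$ for $d>\frac14$. Now apply Lemma \ref{decomp}.

(ii) Enumerate the kernels $eK_h$, $(e,h)\in\mathcal A$, as $k^j$. By Lemma \ref{kernels} there is $b>0$ with
\begin{equation}\label{influence}
\|k^j\|_2^2\le C\log N,\qquad R\sup_s\|k^j(s,\cdot)\|_2+R^2\|k^j\|_\infty\le CN^{-3b}.
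\end{equation}
Put $\beta:=N^{b/2}$ and $\theta:=N^{-2b}$. Let $g:=\phi\circ F_\beta$, where the first three derivatives of $\phi$ are bounded by $D$. Let $\pi_j(y):=\partial_jF_\beta(y)$; these are probability weights. The directional derivatives of $g$ satisfy
\[|\partial_v^2g|\le CD\beta\|v\|_\infty^2,\qquad |\partial_v^3g|\le CD\beta^2\sum_j\pi_j|v_j|^3,\]
and $\pi_j(y+v)\le e^{2\beta\|v\|_\infty}\pi_j(y)$. Consider $\rho(y,v):=g(y+v)-g(y)-\partial_vg(y)-\frac12\partial_v^2g(y)$. Distinguishing the cases $\|v\|_\infty\le\theta$ and $\|v\|_\infty>\theta$, we obtain
\begin{equation}\label{taylor}
|\rho(y,v)|\le CD\beta^2\theta\sum_j\pi_j(y)v_j^2+CD\beta\theta^{2-q}\sum_j|v_j|^q.
\end{equation}

Suppose first that the $k^j$ are constant on the squares of a grid and vanish on the diagonal squares and outside a bounded set. Let $M^\tau$, $\tau\in[0,1]$, be the L\'evy process whose exponent is $\tau$ times that of $L^R$ plus $1-\tau$ times that of $(1-s_R^2)^{1/2}W$. The vector $Y:=(I_2^{M^\tau}(k^j))_j$ is a polynomial in finitely many independent increments of $M^\tau$, and it is affine in each of them. Adding $x$ to the increment over the cell containing $s$ adds $xV(s)$ to $Y$, where $V_j(s):=2\int k^j(s,u)\,dM^\tau_u$. Subtracting the two generators therefore gives
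\[\frac d{d\tau}\E g(Y)=\E\iint_{|x|\le R}\rho(Y,xV(s))\,\nu(dx)\,ds.\]
By (\ref{kunita}), applied in $L^2(\R)$ and in $\R$, and by (\ref{influence}),
\[\E\|V_j\|_2^q\le C(\log N)^{q/2},\qquad R^{q-2}\int\E|V_j(s)|^q\,ds\le CN^{-3b(q-2)}\log N.\]
Inserting these bounds into (\ref{taylor}) yields, for large $q$,
\[\Big|\frac d{d\tau}\E g(Y)\Big|\le CD\big(N^{-b+2/q}+N^{1+b/2-b(q-2)}\big)\log N\le CDN^{-b/2}.\]

General kernels are $L^2$-limits of such step kernels: average over the squares of a fine grid, and delete the diagonal and distant squares. These operations do not increase the norms in (\ref{influence}). Since $g$ is Lipschitz, the bound $CDN^{-b/2}$ for the difference of the expectations at $\tau=0$ and $\tau=1$ passes to the limit.

Replacing $F_\beta$ by the maximum costs $CDN^{-b/2}\log N$. Taking for $\phi$ smoothed indicators of half-lines at scale $N^{-b/12}$ proves (ii) with $(1-s_R^2)Q_h$ in place of $Q_h$. This factor is harmless, because $s_R^2\le CN^{2\vartheta-1}$ and $\E\max_h|Q_h|\le CN^{1/q}\sqrt{\log N}$.
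\end{proof}

The next lemma replaces part of a quadratic field by a Gaussian one. For $g\in C^2$ with bounded gradient put $\|g\|_*:=\sup_y\sum_{i,j}|\partial_i\partial_jg(y)|$. Note that $\|\phi\circ F_\beta\|_*\le\|\phi''\|_\infty+2\beta\|\phi'\|_\infty$.

\begin{lemma}\label{stein}
Let $A_j,B_j$ be finitely many symmetric kernels in $L^2(\R^2)$ with $\langle A_i,B_j\rangle=0$ for all $i,j$. Let $Z$ be a centred Gaussian vector independent of $W$. Then
\begin{multline*}
|\E g(I_2(A)+I_2(B))-\E g(I_2(A)+Z)|\le\|g\|_*\Big(2\,\E\max_{i,j}|I_2(A_iB_j)|\\
+\E\max_{i,j}|I_2(B_iB_j)|+\max_{i,j}|\langle B_i,B_j\rangle-\tfrac12\Cov(Z_i,Z_j)|\Big),
\end{multline*}
where $A_iB_j$ and $B_iB_j$ are operator products.
\end{lemma}
\begin{proof}
Let $Y_\tau:=I_2(A)+\sqrt\tau I_2(B)+\sqrt{1-\tau}Z$. With the Malliavin derivative $D$ we have $\E[GI_2(B_j)]=\frac12\E\langle DG,DI_2(B_j)\rangle$ and $\frac14\langle DI_2(A_i),DI_2(B_j)\rangle=I_2(A_iB_j)+\langle A_i,B_j\rangle$, see \cite{NP}. Together with Gaussian integration by parts in $Z$, this shows that $\frac d{d\tau}\E g(Y_\tau)$ equals
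\[\sum_{i,j}\E\Big[\partial_i\partial_jg(Y_\tau)\Big(\frac{I_2(A_iB_j)}{\sqrt\tau}+I_2(B_iB_j)+\langle B_i,B_j\rangle-\tfrac12\Cov(Z_i,Z_j)\Big)\Big].\]
Integrate over $\tau\in(0,1)$.
\end{proof}

For $d\ge\frac14$ we take $n=N^{2d}$ and rescale time by setting $\tilde K_h(x,y):=NK_h(Nx,Ny)$. By Brownian scaling, $(I_2(\tilde K_h))_h$ has the law of $(Q_h)_h$. Put
\[a(v,x):=C_d(v-x)_+^{d-1},\qquad a^N(v,x):=N^{1-d}f(\lceil Nv\rceil-Nx).\]
Then $\tilde K_h$ is the symmetrisation of $\int_0^1a^N(v,x)a^N(v+h/N,y)\,dv$. Let $\mathcal K_u$ be the symmetrisation of $\int_0^1a(v,x)a(v+u,y)\,dv$.

\begin{lemma}\label{schatten}
Assume (\ref{rate}). Let $r=4$ if $d=\frac14$, and $r=2$ if $d>\frac14$. There is $\varepsilon>0$ such that for all $h$ and all $u,u'\in[0,1]$,
\[\|\mathcal K_u\|_{(r)}\le C,\qquad\|\tilde K_h-\mathcal K_{h/N}\|_{(r)}\le CN^{-\varepsilon},\qquad\|\mathcal K_u-\mathcal K_{u'}\|_{(r)}\le C|u-u'|^\varepsilon.\]
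\end{lemma}
\begin{proof}
For $0<\varepsilon\le\min(\eta,1)$ and $\delta>0$ we have $|a(v,x)|+|a^N(v,x)|\le C|v-x|^{d-1}$ and
\begin{align}
|a^N(v,x)-a(v,x)|&\le CN^{-\varepsilon}|v-x|^{d-1-\varepsilon},\label{aN}\\
|a(v+\delta,x)-a(v,x)|&\le C\delta^\varepsilon\big(|v-x|^{d-1-\varepsilon}+|v+\delta-x|^{d-1-\varepsilon}\big).\nonumber
\end{align}
Indeed, the last two bounds follow from the first when $|v-x|\le C/N$, respectively $|v-x|\le2\delta$. Otherwise they follow from (\ref{rate}) and the mean value theorem.

Now let $b(v,x)$ be a kernel on $[0,1]\times\R$ with $|b(v,x)|\le|v+u-x|^{d-1-\varepsilon}$, where $0\le\varepsilon<d$. The kernel of $bb^*$ is bounded by $\omega(v-v')$, with $\omega(v):=C|v|^{2d-1-2\varepsilon}1_{\{|v|\le1\}}$. If $d>\frac14$, then $\|bb^*\|_{(2)}\le\|\omega\|_2<\infty$ for small $\varepsilon$. If $d=\frac14$ and $\varepsilon<\frac18$, Young's inequality gives
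\[\|bb^*\|_{(4)}^2=\|(bb^*)^2\|_{(2)}\le\|\omega*\omega\|_2\le\|\omega\|_{4/3}^2<\infty.\]
In both cases $\|b\|_{(2r)}\le C$. The lemma follows from the pointwise bounds and H\"older's inequality $\|b_1^*b_2\|_{(r)}\le\|b_1\|_{(2r)}\|b_2\|_{(2r)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{light}]
(b) By Lemma \ref{schatten}, hypercontractivity and Kolmogorov's criterion, the process $I_2(\mathcal K_u)=C_d^2\mathcal R_d(u)$ has a continuous version. Also $\E\max_h|I_2(\tilde K_h-\mathcal K_{h/N})|\le CN^{1/q-\varepsilon}\to0$. So $\max_h|Q_h|$ has the stated limit, and Lemma \ref{invariance} transfers it to $N^{1-2d}\max_h|\Delta_N(h)|$.

(a) Here $n=\sqrt N$. Wick's formula gives
\begin{equation}\label{wick}
\begin{gathered}
\Cov(Q_h,Q_{h'})=\Pi_N(0,h'-h)+\Pi_N(-h,h'),\\
\Pi_N(a,b):=\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\gamma(k-a)\gamma(k-b).
\end{gathered}
\end{equation}
Let $r(j):=\sum_k\gamma(k)\gamma(k-j)$. Since $\sum_kw(k)w(k-j)\le C(1+|j|)^{4d-1}$, both $r(j)$ and $\Pi_N(a,a+j)$ are $O((1+|j|)^{4d-1})$. By the Cauchy--Schwarz inequality, $|\Pi_N(0,j)-r(j)|\le CN^{2d-1/2}$. With $h_0:=\lceil H^{1/16}\rceil$ we conclude that
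\[|\Cov(Q_h,Q_{h'})-r(h-h')|\le CH^{-c}\quad\mbox{for }h,h'\ge h_0.\]

The families $(f_t)_{t=1}^N$ and $(f_{t+h})_{t=1}^N$ both have the Gram matrix $(\gamma(t-t'))$, whose norm is at most $CN^{2d}$. Hence the operator norm of $K_h$ is at most $CN^{2d-1/2}$. It follows that $\|K_hK_{h'}\|_{(2)}\le CN^{2d-1/2}$, and so $\E\max_{h,h'}|I_2(K_hK_{h'})|\le CN^{-c}$.

Let $\zeta$ be a stationary centred Gaussian sequence with covariance $r$. Apply Lemma \ref{stein} with $A=0$, the kernels $\pm K_h$ for $h_0\le h\le H$, the vector $(\pm\zeta_h)$ and $g=\phi\circ F_\beta$. Choose $\beta$ as a small power of $H$, and $\phi$ as a smoothed indicator at scale $1/\beta$. This shows that $\max_{h_0\le h\le H}|Q_h|$ and $\max_{h_0\le h\le H}|\zeta_h|$ are at L\'evy distance $O(H^{-c})$. By Lemma \ref{invariance}, we may replace $Q_h$ by $\sqrt N\Delta_N(h)$ at a cost of $o(1/\sqrt{\log H})$ in this distance. Since $r(0)=v^2$ and $r$ decays polynomially, the maximum of $|\zeta_h|$ has the same Gumbel limit as for independent $N(0,v^2)$ variables \cite{Berman,Deo}. This is the limit in (a).

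For $h<h_0$ we compare in the same way with the Gaussian vector having the covariance (\ref{wick}). Its variances are at most $2v^2$, so
\[\max_{h<h_0}\sqrt N|\Delta_N(h)|\le2v\sqrt{\log h_0}+O_\PP(1)=\tfrac v2\sqrt{\log H}+O_\PP(1).\]
These lags do not affect the limit.
\end{proof}

\section{Theorem for the critical memory parameter}
\begin{theorem}\label{critical}
Let $d=\frac14$. Assume (\ref{rate}) and $\E[|L_1|^p]<\infty$ for some $p>4$. Put $c_\gamma:=\sigma^2C_d^2B(\frac14,\frac12)$, where $B$ is the beta function. There are random variables $\Theta_+$ and $\Theta_-$ with values in $(0,\infty)$, whose laws depend only on $f$, such that for each sign and all $x\in\R$,
\[\PP\Big[\frac{\sqrt N}{c_\gamma}\max_{0\le h\le N}\big(\pm\Delta_N(h)\big)-2\log N+\frac32\log\log N\le x\Big]\to\E\exp(-\Theta_\pm e^{-x}).\]
In particular, $\sqrt N\max_h|\Delta_N(h)|/c_\gamma=2\log N-\frac32\log\log N+O_\PP(1)$.
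\end{theorem}

Fix a sign. In this section we use the normalised kernels $B_h:=\pm\tilde K_h/(\sqrt2c_\gamma)$ and $\mathcal B_u:=\pm\mathcal K_u/(\sqrt2c_\gamma)$, and we put
\[Y_h:=I_2(B_h),\qquad\Sigma_{hh'}:=\Cov(Y_h,Y_{h'}),\qquad m_N:=\sqrt2\log N-\frac3{2\sqrt2}\log\log(N+2).\]
Let $\mathcal G$ be the class of laws with distribution function $\E\exp(-\Theta e^{-\sqrt2x})$, where $0<\Theta<\infty$. By Bernstein's theorem and the continuity theorem for Laplace transforms, $\mathcal G$ is closed under mixtures and weak limits. The main task is to show that $\max_hY_h-m_N$ converges to a law in $\mathcal G$.

We first state the results that we quote. Fix $\delta\in(0,1)$. Call a sequence of centred Gaussian fields $\varphi$ on $\Z\cap[\delta N,N]$ \emph{regular} if $\Cov(\varphi_h,\varphi_{h'})$ equals
\begin{itemize}
\item $\log(N/(1+|h-h'|))+O(1)$, uniformly in $h,h'$;
\item $\log N+g_0(h-h')+g_1(h/N)+o(1)$, uniformly for bounded $|h-h'|$, with $g_1$ continuous;
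\item $g_2(h/N,h'/N)+o(1)$, uniformly for $|h-h'|/N$ bounded away from $0$, with $g_2$ continuous off the diagonal.
\end{itemize}
After a shift of the index, such fields satisfy assumptions (A.0)--(A.3) of \cite{DRZ}.

\begin{itemize}
\item[(G1)] If $\varphi$ is regular, then $\E\max\varphi=m_N+O(1)$, and $\max\varphi-m_N$ converges in law \cite[Theorems 1.2--1.4]{DRZ}.
\item[(G2)] Let $\varphi$ be regular, $y\in\R$ and $r_N\to\infty$. The probability that $\varphi$ exceeds $m_N-y$ at two points whose distance lies in $(r_N,N/r_N)$ tends to $0$ \cite[Section 3]{DRZ}.
\item[(G3)] Let $\mathcal T$ be generation $k$ of a binary branching random walk with independent $N(0,\log2)$ steps. Then $\PP[F_2(\mathcal T)\ge m_{2^k}+y]\le C(1+y)e^{-\sqrt2y}$ for $y\ge0$. This is \cite[Proposition 2.1]{Madaule}, applied to the walk $2k\log2-\sqrt2\,\mathcal T$ with $\beta=\sqrt2$.
\item[(G4)] Let a point process on $\R$ be almost surely nonzero and finite on right half-lines. Suppose that its law is unchanged when the points are moved by independent $N(-t/\sqrt2,t)$ variables, for all $t>0$. Then it is a Cox process with intensity $\Theta\sqrt2e^{-\sqrt2x}dx$, where $0<\Theta<\infty$. This is \cite[Theorem 3.2]{BL}, rescaled and with a constant spatial coordinate.
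\end{itemize}

\begin{lemma}\label{cov}
Uniformly in $h$ and $h'$,
\[\Sigma_{hh'}=\log\frac N{1+|h-h'|}+\log\frac N{1+h+h'}+O(1).\]
A centred Gaussian field with covariance $\Sigma$ is regular on $[\delta N,N]$ for every $\delta\in(0,1)$.
\end{lemma}
\begin{proof}
We have $\sqrt N\gamma(N)=\int a^N(0,x)a^N(1,x)\,dx$, so (\ref{aN}) gives $\gamma(k)=c_\gamma|k|^{-1/2}(1+O(|k|^{-\varepsilon}))$. The covariance $\Sigma$ is the right-hand side of (\ref{wick}) divided by $2c_\gamma^2$.

Let $-N\le a\le0\le b\le N$ and $j:=b-a$. The terms with $|k|\le2j+1$ contribute $O(1)$ to $\Pi_N(a,b)$. For the other terms,
\[\gamma(k-a)\gamma(k-b)=c_\gamma^2|k|^{-1}\big(1+O(j/|k|+|k|^{-\varepsilon})\big).\]
Hence $\Pi_N(a,b)=2c_\gamma^2\log(N/(1+j))+O(1)$, which gives the first claim.

For fixed $j$, the sequence $\gamma(k)\gamma(k-j)-c_\gamma^2/|k|$, $k\ne0$, is summable. So $\Pi_N(0,j)-2c_\gamma^2\log N$ converges. If $a/N\to x$ and $b/N\to y\ne x$, then
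\[\Pi_N(a,b)\to c_\gamma^2\int_{-1}^1(1-|z|)\,|z-x|^{-1/2}|z-y|^{-1/2}\,dz,\]
because these are Riemann sums with two separated integrable singularities. The limit is continuous off the diagonal. Regularity follows.
\end{proof}

The variance is too large near $h=0$ for the results of \cite{DRZ} to apply there. The next lemma disposes of these lags and also bounds $F_2$.

\begin{lemma}\label{partition}
Let $Z$ be centred Gaussian with covariance $\Sigma$. For $0<\delta\le1$,
\[\E\exp\big(F_2((Z_h)_{h\le\delta N})-m_N\big)\le C(\delta+1/N)^{1/3}.\]
\end{lemma}
\begin{proof}
Let $G(y):=e^{F_2(y)}=(\sum_he^{2y_h})^{1/2}$. Restrict $Z$ to the block $2^k\le h+1<2^{k+1}$, and put $\ell:=\log((N+1)/2^k)$. On this block, $\Sigma_{hh'}$ differs from $\log(2^k/(1+|h-h'|))+2\ell$ by at most a constant $C_1$.

Index the walk $\mathcal T$ of (G3) by the block in the natural order. Then $\Cov(\mathcal T_h,\mathcal T_{h'})\le\log(2^k/(1+|h-h'|))$, with equality for $h=h'$. Take independent standard normal variables $\xi,\xi_h$ and put
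\[Z'_h:=Z_h+\sqrt{C_1}\,\xi,\qquad Z''_h:=\mathcal T_h+\sqrt{2\ell}\,\xi+\sigma_h\xi_h,\]
where $\sigma_h^2\in[0,2C_1]$ is chosen so that $Z'_h$ and $Z''_h$ have equal variances. The covariances of $Z'$ dominate those of $Z''$, and $\partial_h\partial_{h'}G\le0$ for $h\ne h'$. Gaussian interpolation therefore gives $\E G(Z')\le\E G(Z'')$. Using Jensen's inequality in the $\xi_h$ and then (G3), we obtain on the block
\[\E G(Z)\le\E G(Z'')\le Ce^\ell\,\E G(\mathcal T)\le Ce^{\ell+m_{2^k}}\le Ce^{m_N-\ell/3}.\]
The last step uses $m_{2^k}\le m_N-\sqrt2\ell+C\log(2+\ell)$ and $\sqrt2-1>\frac13$. Since $G$ is subadditive over blocks, it remains to sum over $2^k\le\delta N+1$.
\end{proof}

Fix an orthonormal basis of $L^2(\R)$, and let $P_k$ be the projection onto its first $k$ elements, with $P_0=0$. Put
\[A_h^k:=P_kB_hP_k,\qquad B_h^k:=B_h-A_h^k,\qquad Y^k_h:=I_2(A^k_h)+Z^k_h.\]
Here $Z^k$ is centred Gaussian, independent of $W$, with covariance
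\[2\langle B^k_h,B^k_{h'}\rangle=\Sigma_{hh'}-2\langle A^k_h,A^k_{h'}\rangle.\]
Thus $Y^0$ is the field $Z$ of Lemma \ref{partition}. For real random variables let $\mathrm d(U,V)$ be the supremum of $|\E\phi(U)-\E\phi(V)|$ over all $\phi$ with $|\phi|,|\phi'|,|\phi''|\le1$. This is a complete metric for weak convergence.

\begin{lemma}\label{hybrid}
$\displaystyle\lim_{k\to\infty}\limsup_{N\to\infty}\mathrm d(\max Y-m_N,\max Y^k-m_N)=0$.
\end{lemma}
\begin{proof}
1. Let $\omega_{k,N}:=\max_h\|B^k_h\|_{(4)}$. By Lemma \ref{schatten} these numbers are bounded, and $\{\mathcal B_u:u\in[0,1]\}$ is compact in the Schatten $4$-norm. Since $P_k$ tends strongly to the identity,
\[\limsup_{N\to\infty}\omega_{k,N}\le\sup_u\|\mathcal B_u-P_k\mathcal B_uP_k\|_{(4)}\to0\quad\mbox{as }k\to\infty.\]
The same lemma gives $\|B_h-B_{h'}\|_{(4)}\le C(|h-h'|/N)^\varepsilon$, and likewise for $A^k_h$ and $B^k_h$.

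Let $\Xi(h,h')$ be either $I_2(A^k_hB^k_{h'})$ or $I_2(B^k_hB^k_{h'})$. We use $\|AB\|_{(2)}\le\|A\|_{(4)}\|B\|_{(4)}$ and hypercontractivity. They show that $\|\Xi(h,h')\|_{L^q(\PP)}\le C\omega_{k,N}$, and that an increment of $\Xi$ over a distance $\rho N$ has $L^q$-norm at most
\[C\min(\omega_{k,N},\rho^\varepsilon)\le C\omega_{k,N}^{1/2}\rho^{\varepsilon/2}.\]
Dyadic chaining in two dimensions with $q>4/\varepsilon$ gives $\E\max|\Xi|\le C\omega_{k,N}^{1/2}$. As $\langle A^k_h,B^k_{h'}\rangle=0$, Lemma \ref{stein} yields
\begin{equation}\label{smooth}
|\E g(Y)-\E g(Y^k)|\le C\|g\|_*\,\omega_{k,N}^{1/2},
\end{equation}
with $C$ independent of $k$ and $N$.

2. The bound $F_\beta-\max\le\beta^{-1}\log(N+1)$ is too weak for use with (\ref{smooth}), so we improve it. From $\sum e^{4y_h}\le e^{2\max y}\sum e^{2y_h}$ we get $\max y\ge2F_4(y)-F_2(y)$. Also $\beta(F_\beta(y)-\max y)$ is nonincreasing in $\beta$. Hence
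\begin{equation}\label{twotemp}
0\le F_\beta(y)-\max y\le\frac4\beta\big(F_2(y)-F_4(y)\big),\qquad\beta\ge2.
\end{equation}
Lemma \ref{partition} and Jensen's inequality give $\E F_2(Z)\le m_N+C$. By (G1) on $[N/2,N]$ we have $\E F_4(Z)\ge\E\max Z\ge m_N-C$. Now use (\ref{smooth}) with $g=F_2$ and $g=F_4$, first for $k=0$ and then for general $k$. It follows that $\E[F_2-F_4]\le C$ for $Y$ and for every $Y^k$. By (\ref{twotemp}), $\E[F_\beta-\max]\le C/\beta$ for all these fields, uniformly in $k$ and $N$.

3. Applying (\ref{smooth}) to $g=\phi(F_\beta-m_N)$ now gives
\[\mathrm d(\max Y-m_N,\max Y^k-m_N)\le C/\beta+C\beta\,\omega_{k,N}^{1/2}.\]
Let $N\to\infty$, then $k\to\infty$, and then $\beta\to\infty$.
\end{proof}

Conditionally on $W$, the field $Y^k$ is Gaussian with a nonzero mean. We therefore need (G1) with a drift.

\begin{lemma}\label{drift}
Let $\varphi$ be regular on $[\delta N,N]$, with $\sum_he^{2(\varphi_h-m_N)}$ tight, and let $\psi\in C[\delta,1]$. Then $\max_h(\varphi_h+\psi(h/N))-m_N$ converges in distribution to a law in $\mathcal G$.
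\end{lemma}
\begin{proof}
1. \emph{Convergence.} Put $M_N(t):=\max_h(\varphi_h+t\psi(h/N))-m_N$. For $\lambda\ne0$, the functions $\chi_N(t):=\E e^{i\lambda M_N(t)}$ are bounded and uniformly Lipschitz. Let $\xi$ be an independent standard normal variable and $a\in\R$. The field $\varphi_h+\xi(\psi(h/N)+a)$ is regular, and its maximum is $m_N+M_N(\xi)+a\xi$. By (G1), the integral $\int\chi_N(t)e^{i\lambda at}e^{-t^2/2}dt$ converges for every $a$. Uniqueness of Fourier transforms shows that all locally uniform limit points of $(\chi_N)$ coincide. So $\chi_N(1)$ converges. Since $M_N(1)$ is tight, it converges in law.

2. \emph{Form of the limit.} We adapt the argument of \cite[Section 3.1]{BL}. Let $U_h:=\varphi_h+\psi(h/N)-m_N$ and $\mathcal W_N:=\sum_he^{2U_h}$. Let $\mathcal N_N$ be the point process of the values $U_h$ at those $h$ which maximise $U$ within distance $\sqrt N$, ties being broken by the index. Since $\mathcal W_N$ is tight, so is $\mathcal N_N$. A subsequential limit $\mathcal N$ is nonzero and finite on right half-lines, and its largest point has the limit law from step 1.

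Fix $t>0$ and put $\theta:=(1-t/\log N)^{1/2}$ and $G:=(t/\log N)^{1/2}\varphi'$, where $\varphi'$ is an independent copy of $\varphi$. Then $\theta\varphi+G$ has the law of $\varphi$. The field corresponding to $U$ is
\[\tilde U_h=\theta U_h-t/\sqrt2+G_h+o(1),\]
with a uniform deterministic error. For $x,y>0$ and large $N$, Markov's inequality gives
\[\PP[\exists h:U_h<-y,\ \tilde U_h\ge-x\mid\varphi]\le C_{x,t}\sum_{h:U_h<-y}e^{4\theta U_h}\le C_{x,t}\,e^{-y}\,\mathcal W_N.\]
So for large $y$, with probability close to one, all points with $\tilde U_h\ge-x$ lie in $\{h:U_h\ge-y\}$.

This set has at most $e^{2y}\mathcal W_N$ elements. By (G2), with probability tending to one it splits into clusters of diameter at most $\log N$, at mutual distances at least $N/\log N$. The covariance of $G$ is $t+o(1)$ within a cluster and $o(1)$ between clusters. Hence the local maxima of $\tilde U$ above $-x$ are obtained, up to $o(1)$, by moving the points of $\mathcal N_N$ above $-y$ by independent $N(-t/\sqrt2,t)$ variables. Letting $N\to\infty$ and then $y\to\infty$, we see that $\mathcal N$ has the invariance required in (G4). Its largest point thus has a law in $\mathcal G$.
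\end{proof}

\begin{proof}[Proof of Theorem \ref{critical}]
Fix $k$. By Lemma \ref{schatten}, the $k\times k$ matrices $A^k_h$ differ from $P_k\mathcal B_{h/N}P_k$ by $o(1)$, uniformly in $h$. This has three consequences.
\begin{itemize}
\item $I_2(A^k_h)=\Psi(h/N)+o_\PP(1)$ uniformly in $h$, where $\Psi(u):=I_2(P_k\mathcal B_uP_k)$ is continuous and independent of $Z^k$.
\item By Lemma \ref{cov}, $Z^k$ is regular on each $[\delta N,N]$.
\item We can realise $Z$ as $Z^k$ plus an independent Gaussian field of rank at most $k^2$ with bounded coefficients. Then $\max_h|Z_h-Z^k_h|=O_\PP(1)$.
\end{itemize}
By the last point and Lemma \ref{partition}, $\sum_he^{2(Z^k_h-m_N)}$ is tight. We may therefore apply Lemma \ref{drift} conditionally on $\Psi$. It shows that $\max_{h\ge\delta N}Y^k_h-m_N$ converges to a law in $\mathcal G$. By Lemma \ref{partition} again, for every $y$,
\[\lim_{\delta\to0}\limsup_{N\to\infty}\PP\big[\max_{h\le\delta N}Y^k_h\ge m_N-y\big]=0.\]
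Since $\mathrm d$ is complete and $\mathcal G$ is closed, $\max Y^k-m_N$ converges to a law in $\mathcal G$. By Lemma \ref{hybrid} and the same reasoning, so does $\max Y-m_N$. This limit depends only on $f$ and the sign.

It remains to return to $L$. By Lemma \ref{invariance}(ii), $\max_h(\pm I_h)/(\sqrt2c_\gamma)-m_N$ has the same limit. Let $h_0:=\lceil\log^2N\rceil$. Hypercontractivity gives
\[\max_{h<h_0}|Q_h|=O_\PP(h_0^{1/q}\sqrt{\log N})=o_\PP(\log N),\]
and by Lemma \ref{invariance}(ii) the same holds for $I_h$. By Lemma \ref{invariance}(i), $\sqrt N\Delta_N(h)-I_h$ is $O_\PP(1)$ uniformly in $h$, and $o_\PP(1)$ uniformly in $h\ge h_0$. So the maxima of $\pm I_h$ and $\pm\sqrt N\Delta_N(h)$ are both attained at lags $h\ge h_0$ with probability tending to one, and they differ by $o_\PP(1)$. Multiplying by $\sqrt2$ gives the theorem.
\end{proof}

\section{Theorem for regularly varying tails}
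Let $(T_i,U_i,\xi_i)$ be the points of a Poisson process on $[0,2]\times[0,1]\times(0,\infty)$ with intensity $dT\,dU\,\alpha\xi^{-\alpha-1}d\xi$, where $\alpha\in(2,4)$. For $k\in\Z$ put
\[G_k(u,u'):=\sum_{t\in\Z}f(t+u)f(t+k+u'),\]
so that $|G_k|\le Cw(k)$ by (\ref{conv}). For $h\ge0$ and $\delta\in(0,1)$ put
\[S^\delta_h:=\sum_{T_i\le1,\ \xi_i>\delta}\xi_i^2G_h(U_i,U_i)-\frac{\alpha\delta^{2-\alpha}}{\alpha-2}\int_0^1G_h(u,u)\,du.\]
For $\delta'<\delta$, inequality (\ref{kunita}) gives $\|S^{\delta'}_h-S^\delta_h\|_{L^q(\PP)}\le Cw(h)\delta^{2-\alpha/2}$. Hence, as $\delta\to0$, $S^\delta_h$ converges in probability, uniformly in $h$, to an $\alpha/2$-stable sequence $S_h$. This is the limit at fixed lags, compare \cite{Sp}. The new ingredient is the finite and positive variable
\[\mathcal P:=\sup\Big\{\xi_i\xi_j\max_{k\in\Z}|G_k(U_i,U_j)|:\ T_i\le1,\ 0<T_j-T_i\le1\Big\}.\]

\begin{theorem}\label{heavy}
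Assume that $\bar\nu(y):=\nu(\{|x|>y\})$ is regularly varying at infinity with index $-\alpha$, where $2<\alpha<\min(4,1/d)$. Choose $a_N$ with $N\bar\nu(a_N)\to1$. Then
\[\frac N{a_N^2}\max_{0\le h\le N}|\Delta_N(h)|\tod\max\Big(\sup_{h\ge0}|S_h|,\ \mathcal P\Big).\]
\end{theorem}

No symmetry or tail balance is needed, and $L$ may have a Gaussian part. For the proof we use Lemma \ref{decomp} with $n=a_N^2$ and $R=\delta a_N$. We have $a_N=N^{1/\alpha+o(1)}$ and $1/\alpha>\vartheta$. By Karamata's theorem \cite{BGT},
\begin{equation}\label{karamata}
\mu_R=O\Big(\frac{a_N}N\Big),\qquad\frac{Ns_R^2}{a_N^2}\to\frac{\alpha\delta^{2-\alpha}}{\alpha-2},\qquad\frac{N\nu_q}{a_N^q}\to\frac{\alpha\delta^{q-\alpha}}{q-\alpha}\quad(q>\alpha).
\end{equation}
In particular, $e_N=O(N^da_N)=o(n)$ and $n=o(N)$.

\begin{lemma}\label{small}
For every $\varepsilon>0$,
\[\lim_{\delta\to0}\limsup_{N\to\infty}\PP\big[\max_h(|I_h|+|J_h|+|\mathcal C_h|)>\varepsilon\big]=0.\]
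\end{lemma}
\begin{proof}
By (\ref{diag}) and (\ref{karamata}), $\limsup_N\E\max_h|J_h|\le C\delta^{2-\alpha/2}$.

For $I_h$ we apply (\ref{kunita}) to the outer integral, and then to the inner integral, both in $L^2(\R)$ and in $\R$. This gives
\[\E|I_h|^q\le C\Big(\|K_h\|_2^q+\nu_q\int\|K_h(s,\cdot)\|_2^q\,ds+\nu_q^2\|K_h\|_q^q\Big).\]
Since $2\vartheta-\frac12<\vartheta<1/\alpha$, Lemma \ref{kernels} shows that
\begin{equation}\label{rows}
\|K_h\|_2\le CN^{-c},\qquad a_N\sup_s\|K_h(s,\cdot)\|_2\le CN^{-c}.
\end{equation}
For large $q$, the first two terms therefore tend to zero even after summation over $h$. By Lemma \ref{kernels} and (\ref{karamata}), the sum of the third terms is at most $C\delta^{2(q-\alpha)}$ in the limit.

Conditionally on the large jumps, $\mathcal C_h=\int\kappa_h\,dL^R$ with $\kappa_h:=2\sum_ix_iK_h(s_i,\cdot)$. For fixed $\delta$, the number of these jumps and the ratios $|x_i|/a_N$ are tight, and the mutual distances of the $s_i$ tend to infinity in probability. Thus (\ref{rows}) gives $\max_h\|\kappa_h\|_2=O_\PP(N^{-c})$. The pointwise bound in Lemma \ref{kernels} gives
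\[\max_h\|\kappa_h\|_q^q\le Cn^{-q}\Big\|\sum_i|x_i|\,w(\cdot-s_i)\Big\|_q^q\le Ca_N^{-q}\Big(\sum_i|x_i/a_N|^q+o_\PP(1)\Big).\]
By (\ref{kunita}) and (\ref{karamata}), the conditional expectation of $\sum_h|\mathcal C_h|^q$ is then at most
\[C\delta^{q-\alpha}\sum_i|x_i/a_N|^q+o_\PP(1).\]
As $N\to\infty$, the last sum converges in law. Its limit is dominated, for all $\delta$, by the sum of the $q$-th powers of a Poisson process with intensity $3\alpha\xi^{-\alpha-1}d\xi$. That sum is finite because $q>\alpha$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
Fix $\delta$ and extend the Poisson process to $T\in[-1,2]$. We can realise the large jumps so that, almost surely for large $N$, they correspond to the finitely many points with $\xi_i>\delta$, with $s_i=\lceil NT_i\rceil-U_i$ and $|x_i|/a_N\to\xi_i$. Uniformly in $h$,
\[\sum_{t=1}^Nf_t(s_i)f_{t+h}(s_j)=1_{\{0<T_i<1\}}\,G_{h+\lceil NT_i\rceil-\lceil NT_j\rceil}(U_i,U_j)+o(1).\]
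Indeed, for $T_i>1$ the sum vanishes. In the other cases the Cauchy--Schwarz inequality bounds the error by a tail of the series $\sum_tf(t+U_i)^2$.

By (\ref{karamata}) and $\gamma(h)=\int_0^1G_h(u,u)\,du$, the terms with $i=j$ and the centring contribute $S^\delta_h+o(1)$ to $\mathcal D_h$. This contribution is $O(w(h))+o(1)$. The contribution of a pair $i\ne j$ is $O(w(h-N(T_j-T_i)))+o(1)$. The differences $T_j-T_i$, $i\neq j$, are almost surely distinct from each other and from $0$ and $1$. So the different contributions are concentrated at lags whose mutual distances tend to infinity, and a pair matters exactly when $0<T_i<1$ and $0<T_j-T_i<1$. Therefore, almost surely,
\[\max_h|\mathcal D_h|\to\max\Big(\sup_{h\ge0}|S^\delta_h|,\ \mathcal P^\delta\Big),\]
where $\mathcal P^\delta$ is defined like $\mathcal P$ from the points with $\xi_i>\delta$. As $\delta\to0$, we have $\mathcal P^\delta\uparrow\mathcal P$ and $\sup_h|S_h^\delta-S_h|\to0$ in probability. The theorem now follows from Lemmas \ref{decomp} and \ref{small} and \cite[Theorem 3.2]{Billingsley}.
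\end{proof}

\section{Remarks}
\begin{remark}\label{examples}
The kernel $(t_+^d-(t-1)_+^d)/\Gamma(d+1)$ of fractional L\'evy noise satisfies (\ref{rate}) with $\eta=1$, by Taylor's formula. The kernel of a FICARMA process with polynomials $a$ and $b$ is $\Gamma(d)^{-1}\int_0^tg(u)(t-u)^{d-1}du$, where $g$ is bounded, decays exponentially and has integral $b(0)/a(0)$, see \cite{Brockwell}. If $b(0)/a(0)>0$, splitting the integral at $t/2$ gives (\ref{rate}) with $\eta=1$. Changing the sign of $f$ does not affect $\Delta_N$, so all three theorems apply whenever $b(0)\neq0$ and $L$ satisfies their assumptions.
\end{remark}

Let $\hat\rho_N(h):=\hat\gamma_N(h)/\hat\gamma_N(0)$ and $\rho(h):=\gamma(h)/\gamma(0)$.
\begin{coro}
Theorems \ref{light}(a) and \ref{critical} remain true when $\Delta_N(h)$ is replaced by $\gamma(0)(\hat\rho_N(h)-\rho(h))$.
\end{coro}
\begin{proof}
We have $\hat\gamma_N(0)(\hat\rho_N(h)-\rho(h))=\Delta_N(h)-\rho(h)\Delta_N(0)$. By Lemmas \ref{kernels} and \ref{invariance}, $\sqrt N\Delta_N(0)=O_\PP(\sqrt{\Gamma_N})$. So $\hat\gamma_N(0)$ may be replaced by $\gamma(0)$. Take $h_0$ as in the respective proof. For $h\ge h_0$, the term $\sqrt N\rho(h)\Delta_N(0)$ is $O_\PP(H^{-c})$ when $d<\frac14$ and $o_\PP(1)$ when $d=\frac14$. For $h<h_0$ it is $O_\PP(1)$ and $O_\PP(\sqrt{\log N})$ respectively, so these lags remain negligible.
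\end{proof}

\begin{remark}
The results concern the estimator of \cite{HK,Sp}, which uses the known mean and $N$ products at every lag, and hence the observations $X_1,\ldots,X_{2N}$. We do not treat the version with $N-h$ products, nor the boundary $\alpha=\min(4,1/d)$. At $d=\frac14$ we prove convergence of each one-sided maximum, but only tightness of the centred two-sided maximum, and we have no closed form for the laws of $\Theta_\pm$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BH} R. Bauerschmidt, M. Hofstetter, Maximum and coupling of the sine-Gordon field, Ann. Probab. \textbf{50}, 455--508, 2022.
\bibitem{Berman} S. M. Berman, Limit theorems for the maximum term in stationary sequences, Ann. Math. Statist. \textbf{35}, 502--516, 1964.
\bibitem{Billingsley} P. Billingsley, \textsl{Convergence of Probability Measures}, 2nd ed., Wiley, 1999.
\bibitem{BGT} N. H. Bingham, C. M. Goldie, J. L. Teugels, \textsl{Regular Variation}, Cambridge University Press, 1987.
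\bibitem{BL} M. Biskup, O. Louidor, Extreme local extrema of two-dimensional discrete Gaussian free field, Comm. Math. Phys. \textbf{345}, 271--304, 2016. Numbering as in arXiv:1306.2602.
\bibitem{Brockwell} P. J. Brockwell, Representations of continuous-time ARMA processes, J. Appl. Probab. \textbf{41A}, 375--382, 2004.
\bibitem{Ch} S. Chatterjee, An error bound in the Sudakov--Fernique inequality, arXiv:math/0510424, 2005.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov, K. Kato, Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, Ann. Statist. \textbf{41}, 2786--2819, 2013.
\bibitem{CL} S. Cohen, A. Lindner, A central limit theorem for the sample autocorrelations of a L\'evy driven continuous time moving average process, J. Statist. Plann. Inference \textbf{143}, 1295--1306, 2013.
\bibitem{Deo} C. M. Deo, Some limit theorems for maxima of absolute values of Gaussian sequences, Sankhy\=a Ser. A \textbf{34}, 289--292, 1972.
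\bibitem{DRZ} J. Ding, R. Roy, O. Zeitouni, Convergence of the centered maximum of log-correlated Gaussian fields, Ann. Probab. \textbf{45}, 3886--3928, 2017. Numbering as in arXiv:1503.04588.
\bibitem{HK} L. Horv\'ath, P. Kokoszka, Sample autocovariances of long-memory time series, Bernoulli \textbf{14}, 405--418, 2008.
\bibitem{Hosking} J. R. M. Hosking, Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series, J. Econometrics \textbf{73}, 261--284, 1996.
\bibitem{Jirak} M. Jirak, On the maximum of covariance estimators, J. Multivariate Anal. \textbf{102}, 1032--1046, 2011.
\bibitem{Koike} Y. Koike, Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data, Ann. Statist. \textbf{47}, 1663--1687, 2019.
\bibitem{Liggett} T. M. Liggett, Random invariant measures for Markov chains, and independent particle systems, Z. Wahrsch. Verw. Gebiete \textbf{45}, 297--313, 1978.
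\bibitem{Madaule} T. Madaule, Convergence in law for the branching random walk seen from its tip, J. Theoret. Probab. \textbf{30}, 27--63, 2017. Numbering as in arXiv:1107.2543.
\bibitem{MR} C. Marinelli, M. R\"ockner, On maximal inequalities for purely discontinuous martingales in infinite dimensions, S\'eminaire de Probabilit\'es XLVI, 293--315, Springer, 2014.
\bibitem{MOO} E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. \textbf{171}, 295--341, 2010.
\bibitem{NP} I. Nourdin, G. Peccati, \textsl{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.
\bibitem{NPV} I. Nourdin, G. Peccati, F. Viens, Comparison inequalities on Wiener space, Stochastic Process. Appl. \textbf{124}, 1566--1581, 2014.
\bibitem{PZ} E. Paquette, O. Zeitouni, The extremal landscape for the C$\beta$E ensemble, Forum Math. Sigma \textbf{13}, e1, 2025.
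\bibitem{Sp} F. Spangenberg, Limit theorems for the sample autocovariance of a continuous-time moving average process with long memory, arXiv:1502.04851, 2015.
\bibitem{WHZ} W. B. Wu, Y. Huang, W. Zheng, Covariances estimation for long-memory processes, Adv. Appl. Probab. \textbf{42}, 137--157, 2010.
\bibitem{XW} H. Xiao, W. B. Wu, Asymptotic inference of autocovariances of stationary processes, arXiv:1105.3423, 2011.
\end{thebibliography}
\end{document}
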